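# Regret in Treatment Choice with Prediction by the Marginal Probability: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dominitz and Manski determine the limit maximum regret of a planner who chooses between two treatments using the marginal probability of an event in place of its probabilities conditional on a binary covariate. Welfare is known, the conditional probabilities are unrestricted, and the decision threshold is the population average of the optimal covariate-specific thresholds. Their proof considers eight constrained maximization problems. This paper obtains the full result from one elementary identity, which shows that regret is maximized at one of two corners of the state space. The same reasoning gives limit maximum regret for any finite covariate space and any covariate-invariant threshold, again with unrestricted conditional probabilities.

## 1. Introduction

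Statistical decision theory judges a prediction by the welfare of the decisions made with it. A common decision rule treats a predicted probability of illness as accurate and prescribes aggressive treatment when the prediction exceeds a threshold. Dominitz and Manski (2026), henceforth DM, evaluate such rules by their maximum regret (MR), paying particular attention to misspecified predictions.

DM do not label any result a theorem. I take their main result to be Table 1 in their Section 3.2, the one finding to which they devote a separate proof. It concerns a planner who observes a binary covariate but predicts illness by its marginal probability. Their other algebraic findings, on correct and partly correct predictors, have direct derivations in their text and are not revisited here.

The only earlier proof of Table 1 that I know is DM's Supplemental Appendix B. It first shows that at least one covariate group is treated optimally. It then distinguishes four kinds of treatment error and splits each according to the covariate distribution. Four of the resulting eight maximization problems are solved with the bounds on conditional probabilities of Duncan and Davis (1953) and Cross and Manski (2002). The other four follow by symmetry.

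The present proof starts from the observation that, with DM's threshold, the planner always selects the better of the two policies that treat everyone alike. When the groups need different treatments, regret is therefore the smaller of the two groups' stakes. Nature does best by making both stakes as large as possible. It is unnecessary to track which treatment is chosen, to constrain the marginal probability, or to use identification bounds.

Section 2 sets out the decision problem. Section 3 states and proves the result, together with DM's subsidiary findings. Section 4, which is not needed for that proof, allows more covariate values and other thresholds. Section 5 concludes.

**Related Literature.** The welfare lost by using the best uniform treatment rather than individualized treatment is a familiar quantity. Basu and Meltzer (2007) call it the expected value of individualized care. Galanter et al. (2022, Appendix B.1) write it as the mean negative part of the treatment effect when the average effect is non-negative. Identity (6) below is a two-group form of this standard fact, and I claim no novelty for it.

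The closest precedent is Manski (2004), whose result is restated in Opocher (2026, Section 3.1). When the outcomes of both treatments may lie anywhere in a common interval, the worst-case loss from pooling covariate groups is the length of that interval times the largest probability that a two-part partition of the groups can place on its smaller part. The max-min form of (4) and (7) below is thus due to Manski, for treatment effects with a common range symmetric about zero. In DM's problem the ranges are generally asymmetric and vary with the covariate. The contribution here is to recognize DM's regret as a pooling loss and to maximize it directly. None of the cited results is assumed in the proofs.

## 2. Plug-In Prediction with the Marginal Event Probability

### 2.1. Treatments and Welfare

The setting is that of DM. A covariate $x$ takes values in a finite set $X$, with known probabilities $P(x)>0$. The outcome $y=1$ denotes illness. In state of nature $s$, the conditional probability of illness is $p_{sx}=P_s(y=1\mid x)$. The state space $S$ is unrestricted, so $(p_{sx},\,x\in X)$ may be any point of $[0,1]^{|X|}$.

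Surveillance, denoted A, gives a person with covariate $x$ expected welfare $1-p_{sx}$. Aggressive treatment, denoted B, gives known welfare $U_{xB}\in(0,1)$. Thus B is optimal when $p_{sx}\ge 1-U_{xB}$, and A is optimal when $p_{sx}\le 1-U_{xB}$.

### 2.2. Limit Regret in a Population

In the large-sample limit, the planner's prediction for every person is the marginal probability $p_s=\sum_x P(x)p_{sx}$. Given an $x$-invariant threshold $t\in[0,1]$, everyone receives A if $p_s\le t$ and B otherwise. Regret is optimal welfare minus achieved welfare:

$$(1)\qquad R_s(t)=\sum_{x\in X}P(x)\Big\{\max(1-p_{sx},\,U_{xB})-(1-p_{sx})\,1[p_s\le t]-U_{xB}\,1[p_s>t]\Big\}.$$

This is the maximand in DM's equation (21) when all thresholds equal $t$. Maximum regret is $MR(t)=\sup_{s\in S}R_s(t)$.

DM study the average of the optimal $x$-specific thresholds,

$$(2)\qquad \tilde t=\sum_{x\in X}P(x)(1-U_{xB}).$$

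It is convenient to write

$$(3)\qquad a_x=P(x)(1-U_{xB}),\qquad b_x=P(x)U_{xB}.$$

These are the largest possible population-weighted advantages of A and of B, respectively, in group $x$.

## 3. Limit Regret with a Binary Covariate

### 3.1. Maximum Regret with the Average Threshold

Let $X=\{0,1\}$. DM's result is that $MR(\tilde t)$ takes the values in Table 1.

**Table 1. Limit MR with a Binary Covariate and Threshold $\tilde t$**

| | $P(1)\le\tilde t$ | $P(1)>\tilde t$ |
|---|---|---|
| $P(0)\le\tilde t$ | $\max\{P(0)U_{0B},\ P(1)U_{1B}\}$ | $P(0)\max\{U_{0B},\ 1-U_{0B}\}$ |
| $P(0)>\tilde t$ | $P(1)\max\{U_{1B},\ 1-U_{1B}\}$ | $\max\{P(0)(1-U_{0B}),\ P(1)(1-U_{1B})\}$ |

I show that the four entries are instances of the single formula

$$(4)\qquad MR(\tilde t)=\max\{\min(b_0,a_1),\ \min(b_1,a_0)\},$$

and that the maximum is attained at $(p_{s0},p_{s1})=(1,0)$ or $(0,1)$.

### 3.2. Proof

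Measure welfare relative to giving everyone A. Switching group $x$ to B adds

$$(5)\qquad z_x=P(x)\,[\,p_{sx}-(1-U_{xB})\,].$$

As $s$ ranges over $S$, the pair $(z_0,z_1)$ ranges over the rectangle $[-a_0,b_0]\times[-a_1,b_1]$.

The optimal policy switches each group whose $z_x$ is positive. The planner switches both groups when $p_s-\tilde t=z_0+z_1$ is positive, and neither group otherwise. Hence, writing $z^+=\max(z,0)$,

$$(6)\qquad R_s(\tilde t)=z_0^++z_1^+-(z_0+z_1)^+.$$

This is zero unless $z_0$ and $z_1$ have opposite signs. If $z_0>0>z_1$, it equals

$$z_0-\max(0,\,z_0+z_1)=\min(z_0,\,-z_1).$$

The largest value of this expression is $\min(b_0,a_1)$, attained at $(p_{s0},p_{s1})=(1,0)$. Interchanging the groups gives $\min(b_1,a_0)$, attained at $(0,1)$. This proves (4).

Finally, $P(x)=a_x+b_x$ and $\tilde t=a_0+a_1$, so

$$b_0-a_1=P(0)-\tilde t,\qquad b_1-a_0=P(1)-\tilde t.$$

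The first minimum in (4) is therefore $b_0$ in the top row of Table 1 and $a_1$ in the bottom row. The second is $b_1$ in the left column and $a_0$ in the right column. These are the entries of the table. ∎

### 3.3. Treatment Errors and the States that Maximize Regret

DM establish three further facts on the way to Table 1. The proof above does not need them, but each can be read from the same coordinates.

*At least one group is treated optimally.* If B is chosen, then $z_0+z_1>0$, so some $z_x>0$. If A is chosen, then $z_0+z_1\le0$, so some $z_x\le0$.

*The worst case for each kind of error is one of the two minima in (4).* Let $m=\min(b_0,a_1)$. A loss from giving A to group 0, or from giving B to group 1, requires $z_0>0>z_1$ and so is at most $m$. The first loss equals $m$ at $(z_0,z_1)=(m,-m)$. The second equals $m-\varepsilon$ at $(m,-m+\varepsilon)$ for $0<\varepsilon<m$, so its supremum is also $m$. By symmetry, the other two kinds of error have supremum $\min(b_1,a_0)$. Evaluating the minima as in Section 3.2 gives the values in all eight of DM's settings.

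*MR is also attained where $p_s=\tilde t$ and the conditional probabilities take opposite extreme values consistent with this marginal.* Relabeling the groups if necessary, suppose that $MR(\tilde t)=m$. At $(z_0,z_1)=(m,-m)$, regret is $m$ and $p_s=\tilde t$. Since $m$ equals $b_0$ or $a_1$, either $p_{s0}=1$ or $p_{s1}=0$. With $p_s$ fixed, $p_{s0}$ rises if and only if $p_{s1}$ falls. Hence $p_{s0}$ is at its largest feasible value and $p_{s1}$ at its smallest.

## 4. Limit Regret with a Finite Covariate Space and Any x-Invariant Threshold

### 4.1. Findings

DM turn to numerical computation when $x$ takes more than two values. The coordinates (5) yield an exact expression. For $T\subseteq X$, let $a(T)=\sum_{x\in T}a_x$ and $b(T)=\sum_{x\in T}b_x$. The Supplemental Appendix proves that, with the unrestricted state space, for every finite $X$ and every $t\in[0,1]$,

$$(7)\qquad MR(t)=\max_{T\subseteq X}\ \min\big\{\,b(T)+(\tilde t-t)^+,\ \ a(X\setminus T)+(t-\tilde t)^+\big\}.$$

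One may think of $T$ as the set of groups for which nature makes B the better treatment.

With binary $x$ and $t=\tilde t$, (7) reduces to (4). When $t$ and every $U_{xB}$ equal ½, it reduces to $\tfrac12\max_T\min\{P(T),1-P(T)\}$, the partition expression of Manski (2004).

Both positive-part terms in (7) vanish at $t=\tilde t$. Thus the threshold that DM adopt for simplicity minimizes limit MR among $x$-invariant thresholds for this predictor.

### 4.2. Comparison with Numerical Computations

DM approximate MR by grid search when $x$ is uniform on four values. In that design, among sets $T$ of a given size, one containing the largest values of $U_{xB}$ maximizes both $b(T)$ and $a(X\setminus T)$. Evaluating (7) therefore requires comparing only five sets. Table 2 shows the results, with the limit values from DM's Tables SA1 and SA2 in parentheses.

**Table 2. Exact and Computed Limit MR of the Marginal Probability Predictor**

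| Welfare $U_{xB}$ | $\tilde t$ | $t=0.3$ | $t=\tilde t$ | $t=0.9$ |
|---|---|---|---|---|
| 0.5 for all $x$ | 0.5 | 0.325 (0.31) | 0.250 (0.25) | 0.400 (0.40) |
| 0.2 for all $x$ | 0.8 | 0.550 (0.54) | 0.150 (0.15) | 0.150 (0.15) |
| [0.2, 0.4, 0.6, 0.8] | 0.5 | 0.400 (0.39) | 0.350 (0.35) | 0.450 (0.45) |
| [0.1, 0.3, 0.7, 0.9] | 0.5 | 0.425 (0.41) | 0.400 (0.40) | 0.475 (0.48) |

In the last two columns, the exact and computed values agree up to rounding. At $t=0.3$, each computed value is, up to rounding, the exact value less 0.0125, which is the spacing of $p_s$ on DM's grid. This is consistent with a supremum that is approached as $p_s$ decreases to $t$.

## 5. Conclusion

Prediction by the marginal probability, combined with the average threshold, selects the best uniform treatment in every state. With a binary covariate, its regret is the elementary function (6), and DM's result follows by evaluating that function at two corners of a rectangle.

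The argument relies on an unrestricted state space and a threshold common to all groups. It does not determine the best $x$-specific thresholds, MR under cross-covariate restrictions, or finite-sample MR.

## Supplemental Appendix: Maximum Regret for Finite X and an x-Invariant Threshold

Define $z_x$ by (5), and let

$$G=\sum_x z_x^+,\qquad L=\sum_x(-z_x)^+,\qquad \delta=t-\tilde t.$$

Giving everyone A has regret $G$, and giving everyone B has regret $L$. Since $G-L=p_s-\tilde t$, the planner chooses A exactly when $G-L\le\delta$.

The feasible pairs $(G,L)$ form the union over $T\subseteq X$ of the rectangles

$$[0,b(T)]\times[0,a(X\setminus T)].$$

Indeed, any state yields a point of the rectangle with $T=\{x:z_x>0\}$. Conversely, every point of the rectangle for $T$ is obtained by setting $z_x=\lambda b_x$ on $T$ and $z_x=-\mu a_x$ off $T$, for suitable $\lambda,\mu\in[0,1]$.

Fix $T$, and write $b=b(T)$ and $a=a(X\setminus T)$. It suffices to show that the supremum of regret on this rectangle is

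$$m=\min\{b+(-\delta)^+,\ a+\delta^+\}.$$

*Upper bound.* The condition for choosing A can be written $G+(-\delta)^+\le L+\delta^+$. Whichever treatment is chosen, its regret is therefore at most $\min\{G+(-\delta)^+,\,L+\delta^+\}$, which is at most $m$.

*Lower bound when $\delta\ge0$.* Here $0\le m\le b$ and $m-a\le\delta$. The point $(G,L)=(m,a)$ lies in the rectangle, leads to A, and has regret $m$.

*Lower bound when $\delta<0$.* Here $0\le m\le a$ and $b-m\ge\delta$. If $m=0$, there is nothing to prove. Otherwise, for $0<\varepsilon<m$, the point $(G,L)=(b,m-\varepsilon)$ lies in the rectangle, leads to B, and has regret $m-\varepsilon$.

Maximizing over $T$ gives (7). ∎
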